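# Limits of the impulsive strength in pinning consensus with a single controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse impulses at one root are known to pin a linear consensus network when their strength is positive and below $1/\xi_1$, where $\xi_1$ is the root's entry in the normalized left null vector of the Laplacian. We determine how far this range extends when the impulse times are chosen to suit the network. Over all finite weighted directed networks with a given $\xi_1$ and all impulse sequences, the supremum of the constant strengths that achieve pinning is $(2+o(1))\,\xi_1e^{2/\xi_1-4}$ as $\xi_1\to0$. Two directed rings sharing the pinned node attain it asymptotically. For equally spaced impulses and small $\xi_1$, the supremum lies between $e^{1/\xi_1-7}$ and $\xi_1^{-1}e^{1/\xi_1}$, so equal spacing halves the exponent. The main tool is an asymptotically sharp inequality for return probabilities of Markov chains.

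**Index Terms:** consensus, directed networks, impulsive pinning control, gain margin.

## I. Introduction

In a consensus network, every agent moves toward the agents it observes. The linear model is $\dot x=-Lx$, where $L$ is a graph Laplacian. If the graph has a spanning tree, all states approach $\xi^\top x(0)$, where $\xi^\top L=0$ and $\sum_i\xi_i=1$. Pinning control replaces this limit with a prescribed value by acting on only a few agents.

In [1], it was shown that one continuously acting controller can pin a network. Single impulsive controllers were studied for delayed networks in [2] and for impulsively coupled directed networks in [3]. More recently, event-triggered pinning impulses were considered in [4].

The work closest to ours is that of Liu, Lu and Chen [5]. With the target value shifted to $0$, their system is

$$
\begin{cases}\dot x(t)=-Lx(t),& t\ne t_k,\\ x(t_k^+)=J(b_k)\,x(t_k^-),& k=1,2,\dots,\end{cases}
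\qquad J(b)=I-b\,e_1e_1^\top . \tag{1}
$$

Here node 1 is a root, $e_1$ is the first coordinate vector, and $0=t_0<t_1<\cdots\to\infty$. They proved that a solution with $\xi^\top x(0)\neq0$ tends to $0$ if the strengths $b_k$ stay in a compact subset of $(0,1/\xi_1)$ and the impulse intervals are long enough.

This range involves neither the number of agents nor the size of the weights, which raises two questions. Does $\xi_1$ alone bound the strengths that can work, whatever the network and the timing? If so, what is the bound? The first answer is not obvious, since time variation is known to enlarge gain margins [6] and the scope of static output feedback [7], [8].

We show that such a bound exists for small $\xi_1$, and that its best value is asymptotic to

$$
B_0=2\xi_1e^{2/\xi_1-4}.
$$

Exponentially large strengths are possible on suitable networks even with equally spaced impulses, but then the exponent is $(1+o(1))/\xi_1$. The effect also appears on ordinary graphs. On the 100-node ring used as an example in [5], the range $b<100$ extends to $b\le3\times10^{29}$ with suitable timing. We know of no earlier bound in terms of $\xi_1$ that covers all networks and impulse sequences, and of no earlier example with exponentially large strength.

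Section II relates (1) to a Markov chain. Section III treats arbitrary impulse times, and Section IV treats equally spaced ones. Section V works out two examples, and Section VI concludes.

## II. Mathematical preliminaries

A *network* is a finite weighted directed graph in which every node can be reached from node 1. Its Laplacian has zero row sums and entries $l_{ij}=-a_{ij}$ for $i\ne j$, where $a_{ij}\ge0$ is the weight of the edge from $j$ to $i$. Then $\xi_1>0$ and $e^{-Lt}\to\mathbf 1\xi^\top$, where $\mathbf 1$ is the vector of ones. We assume $\xi_1<1$ and put

$$
\ell=1/\xi_1-1,\qquad p(t)=(e^{-Lt})_{11}.
$$

**Definition 1.** A strength $b>0$ is *usable* on a network if, for some sequence of impulse times, every solution of (1) with $b_k\equiv b$ tends to $0$. Let $B(\xi_1)$ be the supremum of the usable strengths over all networks with the given $\xi_1$. Let $B_{\rm eq}(\xi_1)$ be the same supremum when only sequences $t_k=kT$, $T>0$, are allowed.

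Consider the Markov chain with generator $-L$, started at node 1. We say that it is *home* when it is at node 1, so $p(t)$ is the probability of being home at time $t$. The chain alternates between stays at home, which are exponential with rate $d=l_{11}$, and independent excursions. Let $\mu$ be $d$ times the law of the excursion length. This measure has a density. Since $\xi_1$ is the long-run fraction of time spent at home,

$$
\int y\,\mu(dy)=\ell .
$$

The same alternating process can be defined for any nonzero finite measure $\mu$ on $(0,\infty)$, with $d$ its total mass. Its function $p$ is a $p$-function in the sense of Kingman [9]. It satisfies $p(s+t)\ge p(s)p(t)$, and counting completed excursions gives

$$
p(t)=\sum_{r\ge0}\int_{[0,t]}\frac{(t-y)^r}{r!}\,e^{-d(t-y)}\,\mu^{*r}(dy). \tag{2}
$$

We use the convention $0^0=1$ and write $\delta_y$ for the unit mass at $y$. The first lemma is the standard approximation of a delay by Erlang stages.

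**Lemma 1.** Let $\mu$ be a nonzero finite, purely atomic measure on $(0,\infty)$ with first moment at most $\ell$. Then its function $p$ is a pointwise limit of the functions of networks that have $\xi_1=1/(1+\ell)$ and consist of directed rings sharing node 1. If $\mu$ has two atoms and first moment $\ell$, two rings suffice.

*Proof.* Keep the first $N$ atoms. If their first moment falls short of $\ell$ by $\Delta>0$, add the atom $(\Delta/N)\delta_N$. For each atom $\nu\delta_y$, attach a ring with $N$ new nodes. The chain enters it from node 1 at rate $\nu$ and leaves each new node at rate $N/y$.

An excursion around this ring has mean $y$ and variance $y^2/N$. Hence the resulting measures have first moment $\ell$ and converge weakly to $\mu$, and their masses converge to $d$. For $r\ge1$, the integrand in (2), extended by zero to $y>t$, is bounded and continuous. The $r$th term is at most $(dt)^r/r!$, so we can pass to the limit. ∎

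For a measure $\mu$ with first moment $\ell$, define

$$
\bar\mu(a)=\mu((a,\infty)),\qquad M(a)=\int_0^a\bar\mu(v)\,dv,\qquad m(a)=\int_{(0,a]}y\,\mu(dy),
$$

$$
\tau(a)=\ell-M(a)=\int(y-a)_+\,\mu(dy).
$$

We construct the process from Poisson points $(u,y)\in(0,\infty)^2$ of intensity $du\,\mu(dy)$. A point starts an excursion of length $y$ at time $u$ if the process is home just before $u$. Otherwise it is ignored.

**Lemma 2.** For all $t\ge0$ and $a>0$,

$$
p(t)\ge e^{-M(t)}\ge e^{-\ell}, \tag{3}
$$

$$
\ell+\ln p(t)\ge\frac{m(a)}{1+m(a)}\,\tau(a). \tag{4}
$$

*Proof.* Fix $t$ and delete all points with $u+y>t$. Let $I(u)$ indicate that the process built from the remaining points is home at time $u$. Almost surely, the original process is home at $t$ exactly when no deleted point with $u\le t$ has $I(u)=1$. The deleted points are independent of the others, so

$$
p(t)=\mathbb E\exp\Big(-\int_0^tI(t-v)\,\bar\mu(v)\,dv\Big).
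$$

Put $q(v)=\mathbb E\,I(t-v)$ and $\beta=\int_0^t(1-q)\bar\mu\,dv\ge0$. Jensen's inequality gives

$$
\ell+\ln p(t)\ge\tau(t)+\beta. \tag{5}
$$

This proves (3), and it proves (4) for $a\ge t$.

Now let $a<t$. An excursion that starts at $t-v$ and has length $y\le v$ contributes $\int_{v-y}^v\bar\mu\ge y\bar\mu(v)$ to the integral whose expectation is $\beta$. Such excursions occur with intensity $q(v)\,dv\,\mu(dy)$. Therefore

$$
\beta\ge\int_0^tq(v)\bar\mu(v)m(v)\,dv\ge m(a)\int_a^tq\bar\mu\,dv .
$$

Adding $m(a)\beta\ge m(a)\int_a^t(1-q)\bar\mu\,dv$ gives $(1+m(a))\beta\ge m(a)[\tau(a)-\tau(t)]$. With (5), this proves (4). ∎

**Remark 1.** The bound $p\ge e^{-\ell}$ is classical; see Bloomfield [10]. The functions $e^{-M}$ are Kendall's infinitely divisible $p$-functions [11]. We need the refinement (4), which shows that $p$ can come close to $e^{-\ell}$ only if the measure $y\,\mu(dy)$ is concentrated near one length.

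## III. Pinning consensus with arbitrary impulse times

Our main result is the following.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $\xi_*>0$ such that the following hold whenever $0<\xi_1<\xi_*$.

1. On every network with this $\xi_1$, for all impulse times and all strengths $b_k\ge(1+\varepsilon)B_0$, the solution of (1) with $x(0)=e_1$ is unbounded.
2. There is a network with this $\xi_1$, consisting of two weighted directed rings sharing node 1, on which every $b\in(0,(1-\varepsilon)B_0]$ is usable. Convergence is exponential, the impulse times are periodic, and the number of impulses per period is bounded in terms of $\varepsilon$ alone.

In particular, $B(\xi_1)=(2+o(1))\,\xi_1e^{2/\xi_1-4}$ as $\xi_1\to0$.

**Remark 2.** The initial values with bounded solutions form a linear subspace. Thus, in part 1, almost every solution is unbounded.

The proof uses three lemmas. The first bounds the ratio $p(s+t)/(p(s)p(t))$, and the other two connect this ratio with the dynamics. Put

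$$
W=\frac{e^{2\ell}}{2e^2\ell},\qquad\text{so that}\qquad 4W=(1+1/\ell)B_0 .
$$

In this section, $o(1)$ refers to $\ell\to\infty$.

**Lemma 3.** Uniformly over all networks and all $s,t\ge0$,

$$
p(s+t)\le(1+o(1))\,W\,p(s)p(t).
$$

*Proof.* Write $\inf p=e^{\sigma-\ell}$, where $\sigma\ge0$ by (3). If $\sigma>\ln\ell$, the ratio is at most $e^{2\ell}/\ell^2=o(W)$. So assume $\sigma\le\ln\ell$.

*Step 1: the excursion lengths.* The function $m$ is continuous and increases from $0$ to $\ell$. Rescaling time changes neither $\ell$ nor $\sigma$, so we may assume $m(1)=\sqrt\ell$. By (4),

$$
\tau(1)\le(1+\ell^{-1/2})\,\sigma. \tag{6}
$$

Since $\ell=m(1)+\bar\mu(1)+\tau(1)$, we get $\bar\mu(1)=(1-o(1))\ell$. Put $h=1-\ell^{-1/2}$ and $\kappa=\bar\mu(h)$. Using $\tau(h)\ge(1-h)\bar\mu(1)$, and then (4) with $a=h$, we obtain

$$
\kappa\ge(1-o(1))\ell,\qquad \tau(h)\ge(1-o(1))\sqrt\ell,\qquad m(h)\le\frac{\sigma}{\tau(h)-\sigma}=o(1). \tag{7}
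$$

*Step 2: a local convolution bound.* Let $p_0(u)$ be the probability of being home at $u$ without having started an excursion longer than $h$. Extend $p$ and $p_0$ by zero to $u<0$. Then $p_0=p$ on $(-\infty,h]$. The time spent at home before the first long excursion is exponential with rate $\kappa$, so $\int p_0=1/\kappa$.

The event defining $p_0(u)$ occurs if no Poisson point with $y>h$ arrives by time $u$ and no point with $y\le h$ has an interval covering $u$. Hence

$$
p_0(u)\ge g(u):=e^{-m(h)-\kappa u},\qquad u\ge0,
$$

and $\int_0^\infty(p_0-g)\le m(h)/\kappa$. Since $ue^{-\kappa u}\le1/(e\kappa)$,

$$
p_0*p_0=g*g+(p_0-g)*(p_0+g)\le\Gamma:=\frac{e^{-1}+2m(h)}{\kappa}\le\frac{1+o(1)}{e\ell}.
$$

Let $\mathcal I$ be a closed interval of length $h$. Let $\chi$ be the law of the first time, not earlier than the left end of $\mathcal I$, at which the chain is home. The strong Markov property gives $p=p*\chi=p_0*\chi$ on $\mathcal I$. Applying this also to the interval $\theta-\mathcal I$, we find

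$$
\int_{\mathcal I}p(u)\,p(\theta-u)\,du\le\Gamma\qquad\text{for every real }\theta. \tag{8}
$$

*Step 3: the excursion covering time $s$.* Either the chain is home at time $s$, or it is on an excursion of length $y$ that began at $s-a$. Thus

$$
p(s+t)=p(s)p(t)+\int\mu(dy)\int_0^yp(s-a)\,p(t-y+a)\,da. \tag{9}
$$

Supermultiplicativity and (3) give $p(s-a)\le p(s)e^{M(a)}$, and likewise for the other factor. So the part of the integral with $a\le h$ is at most

$$
p(s)p(t)\,e^{\ell}\int_0^he^{M(a)}\bar\mu(a)\,da\le p(s)p(t)\,e^{2\ell-\tau(h)} .
$$

The part with $y-a\le h$ has the same bound.

In the remaining part, $y>2h$ and $a\in(h,y-h)$. The number of intervals of length $h$ needed to cover this range is at most

$$
\frac{y-h}{h}\le\frac{y-1}{2h-1}.
$$

By (8) and (6), this part is at most $\Gamma\tau(1)/(2h-1)\le(1+o(1))\sigma/(e\ell)$. Dividing (9) by $p(s)p(t)\ge e^{2\sigma-2\ell}$ gives

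$$
\frac{p(s+t)}{p(s)p(t)}\le1+2e^{2\ell-\tau(h)}+(1+o(1))\frac{e^{2\ell}}{e\ell}\,\sigma e^{-2\sigma}.
$$

The first two terms are $o(W)$ by (7), and $\sigma e^{-2\sigma}\le1/(2e)$. ∎

**Lemma 4.** Suppose that $p(s+t)\le W'p(s)p(t)$ for all $s,t\ge0$, and that $b_k\ge b$ for all $k$, where

$$
b\ge4e^{\ell},\qquad \frac{2W'}{b}+\frac{16e^{4\ell}}{b^3}\le\frac12 . \tag{10}
$$

Then, for any impulse times, the solution with $x(0)=e_1$ satisfies $|x_1(t_k^+)|\ge2^{k-1}$.

*Proof.* Put $\zeta_0=1$ and $\zeta_k=(-1)^{k+1}b_kx_1(t_k^-)$. The $k$th impulse adds $(-1)^k\zeta_ke_1$ to the state, so

$$
\zeta_k=b_k\sum_{i=1}^k(-1)^{i-1}p(t_k-t_{k-i})\,\zeta_{k-i}. \tag{11}
$$

Let $\pi_k=p(t_k-t_{k-1})$ and $R=be^{-\ell}/2\ge2$. We prove by induction that

$$
\zeta_k\ge\tfrac12b\,\pi_k\zeta_{k-1}\ge R\,\zeta_{k-1}>0. \tag{12}
$$

Assume this for all smaller positive indices. The term $i=1$ of the sum in (11) is $\pi_k\zeta_{k-1}$, and the other odd terms are positive. The term $i=2$, if present, has modulus at most

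$$
W'\pi_k\pi_{k-1}\zeta_{k-2}\le(2W'/b)\,\pi_k\zeta_{k-1}.
$$

Since $e^{-\ell}\le p\le1$, the terms $i=4,6,\dots$ have total modulus at most

$$
2R^{-3}\zeta_{k-1}\le16e^{4\ell}b^{-3}\,\pi_k\zeta_{k-1}.
$$

By (10), the sum is at least $\pi_k\zeta_{k-1}/2$, which proves (12). Finally, $|x_1(t_k^+)|=(1-1/b_k)\zeta_k\ge2^{k-1}$. ∎

The divergence in Lemma 4 comes with strictly alternating signs. We next show that one failure of alternation in the weighted mean is enough for pinning. Define

$$
Z_K(b,h)=\xi^\top\big(J(b)e^{-Lh}\big)^K\mathbf 1 .
$$

**Lemma 5.** Suppose that $(-1)^KZ_K(b^*,h)<0$ for some $b^*>0$, $h>0$ and $K\ge1$. Then every $b\in(0,b^*]$ is usable, with exponential convergence and a periodic sequence of at most $K$ impulses per period.

*Proof.* For a finite set of times $S=\{s_1<\dots<s_r\}$, put

$$
G_S=J(b)e^{-L(s_r-s_{r-1})}J(b)\cdots e^{-L(s_2-s_1)}J(b),\qquad Z_S=\xi^\top G_S\mathbf 1,
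$$

with $Z_\emptyset=1$. For $\theta=b^*/b\ge1$ we have $-J(b^*)=\theta(-J(b))+(\theta-1)I$. Expanding, and using $\xi^\top e^{-Lt}=\xi^\top$ and $e^{-Lt}\mathbf 1=\mathbf 1$, gives

$$
(-1)^KZ_K(b^*,h)=\sum_{S\subseteq\{h,2h,\dots,Kh\}}\theta^{|S|}(\theta-1)^{K-|S|}(-1)^{|S|}Z_S .
$$

Hence $(-1)^{|S|}Z_S<0$ for some nonempty $S$.

If $b>1/\xi_1$, dilate $S$ by a factor $c\to\infty$. Then $(-1)^{|S|}Z_{cS}\to(b\xi_1-1)^{|S|}>0$, so $Z_{cS}=0$ for some $c$. If $b\le1/\xi_1$, a one-point set has $Z=1-b\xi_1\in[0,1)$. In both cases there is a set $S'$ of at most $K$ times with $|Z_{S'}|<1$.

Repeat the impulses of $S'$, with pauses of length $T$ between repetitions. As $T\to\infty$, the transition matrix over one period, $e^{-LT}G_{S'}$, tends to $\mathbf 1\xi^\top G_{S'}$. This limit has spectral radius $|Z_{S'}|<1$, so any sufficiently large $T$ works. ∎

*Proof of Theorem 1.* By Lemma 3, condition (10) holds for large $\ell$ with $b=(1+\varepsilon)B_0$ and $W'=(1+o(1))W$. Lemma 4 then gives part 1.

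For part 2, take

$$
\mu=\Big(\ell-1+\frac1{2\ell}\Big)\delta_1+\frac12\,\delta_{2-1/\ell}.
$$

Its first moment is $\ell$ and its mass is $d=\ell-\frac12+\frac1{2\ell}$. By (2),

$$
p(1)=e^{-d},\qquad p(2)=e^{-2d}+\Big(d-\frac12\Big)e^{-d}+\frac{e^{-d/\ell}}{2\ell}.
$$

Lemma 1 therefore provides two-ring networks with $\xi_1=1/(1+\ell)$ and

$$
p(1)=(1+o(1))e^{1/2-\ell},\qquad p(2)/p(1)^2=(1+o(1))W. \tag{13}
$$

On such a network, take $b=(1-\varepsilon)B_0$, $t_k=k$ and $x(0)=\mathbf 1$. The quantities $z_k=b\,x_1(k^-)$ satisfy

$$
z_k=b\Big(1-\sum_{i=1}^{k-1}p(i)z_{k-i}\Big),\qquad Z_K(b,1)=1-\xi_1\sum_{k=1}^Kz_k .
$$

Put $R=b\,p(1)$, which has order $e^\ell/\ell$, and write $z_k=b(-R)^{k-1}v_k$. Then

$$
v_k=(-R)^{1-k}+\sum_{i=1}^{k-1}(-1)^{i-1}\frac{b\,p(i)}{R^i}\,v_{k-i}.
$$

The coefficient $b\,p(i)/R^i$ equals $1$ for $i=1$. For $i=2$ it tends to $\gamma=1/(4(1-\varepsilon))$ by (13). For $i\ge3$ it is at most $b/R^3\to0$. Thus $v_k\to u_k$ for each fixed $k$, where

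$$
u_0=0,\qquad u_1=1,\qquad u_k=u_{k-1}-\gamma u_{k-2}.
$$

Since $\gamma>1/4$, this sequence oscillates. With $\vartheta=\arcsin\sqrt\varepsilon$,

$$
u_k=\gamma^{(k-1)/2}\,\frac{\sin k\vartheta}{\sin\vartheta}.
$$

So $u_K<0$ for $K=\lfloor\pi/\vartheta\rfloor+1$, and for large $\ell$,

$$
(-1)^KZ_K(b,1)=\xi_1bR^{K-1}(u_K+o(1))<0 .
$$

Lemma 5 completes the proof. ∎

**Remark 3.** By (13), the constant in Lemma 3 is optimal. The factor $4$ between $W$ and $B_0$, and the ratio induction in Lemma 4, parallel the analysis of independence polynomials at negative arguments by Shearer [12] and by Scott and Sokal [13]. The quantity $Z_S$ is a renewal partition function evaluated at $1-b$. Complex zeros of such functions were studied, for power-law renewals, in [14].

**Remark 4.** The result of [5] holds for all sufficiently long intervals, whereas part 2 needs intervals matched to the network and to $b$. This is unavoidable, because $J(b)e^{-LT}$ has an eigenvalue tending to $1-b\xi_1$ as $T\to\infty$. The transients in our construction are also very large, so it marks a limit of the method rather than a practical design.

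## IV. Pinning consensus with equally spaced impulses

We now require $t_k=kT$, which rules out the long pauses of Lemma 5.

**Theorem 2.** For all sufficiently small $\xi_1$,

$$
e^{1/\xi_1-7}\le B_{\rm eq}(\xi_1)\le\xi_1^{-1}e^{1/\xi_1}.
$$

The lower bound holds already for strongly connected networks.

Let $f_k$ be the probability that $kT$ is the first of the times $T,2T,\dots$ at which the process is home, and put $F(w)=\sum_{k\ge1}f_kw^k$. The renewal equation reads

$$
U(w):=\sum_{k\ge0}p(kT)w^k=\frac1{1-F(w)},\qquad |w|<1. \tag{14}
$$

This applies to every $\mu$ with finite mass and first moment, and (3) shows that $F(1)=1$.

**Lemma 6.** On a network, all solutions of (1) with $t_k=kT$ and $b_k\equiv b$ tend to $0$ if and only if $1+(b-1)F(w)\ne0$ for $|w|\le1$.

*Proof.* Partition $P=e^{-LT}$ into blocks for node 1 and the other nodes. The chain can reach node 1 from every state, so $P_{22}$ has spectral radius less than $1$. We have

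$$
F(w)=wP_{11}+w^2P_{12}(I-wP_{22})^{-1}P_{21}.
$$

The Schur complement formula gives

$$
\det(I-wJ(b)P)=\det(I-wP_{22})\,[1+(b-1)F(w)].
$$

So the stated condition says that $J(b)P$ has spectral radius less than $1$. ∎

For $T=1$, the measure $\lambda\delta_1$ has $F(w)=we^{\lambda(w-1)}$. We will add rare excursions so that $F$ plus an exponentially small constant is close, in relative terms, to the zero-free function $e^{(\lambda+1)(w-1)}$. For large $\lambda$, define

$$
\Lambda=4\lambda/5,\qquad \alpha=1/\Lambda,\qquad \phi(w)=(1+\alpha)e^{w-1}-w,\qquad E(w)=e^{\lambda(w-1)}\phi(w),
$$

$$
N(w)=5e^{\lambda(1-w)/5}\,[E(w)-E(0)]=\sum_{j\ge1}\nu_jw^j,\qquad \nu=N(1).
$$

**Lemma 7.** For large $\lambda$, we have $\nu_j\ge0$ for all $j$, $\nu\le5\alpha$, and $N'(1)\le6$.

*Proof.* Direct calculation gives $\nu=5(\alpha-E(0))$ and $N'(1)=5+5\alpha+\lambda E(0)$. Here $E(0)=e^{-\lambda}\phi(0)$ and $0<\phi(0)<1$, which proves the last two claims. Expanding the exponentials gives

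$$
\nu_j=5e^{-\Lambda}\frac{\Lambda^j}{j!}\big[g_j-\phi(0)(-1/4)^j\big],\qquad g_j=e^{-1}(1+\alpha)^{j+1}-j\alpha .
$$

The inequality $e^{u-1}\ge u$, applied at $u=j\ln(1+\alpha)$, shows that

$$
g_j\ge j\,[(1+\alpha)\ln(1+\alpha)-\alpha]\ge j\alpha^2/3 .
$$

This settles odd $j$. For even $j\le\Lambda/4$, we have $g_j\ge e^{-1}-\frac14>\frac1{16}\ge4^{-j}$. For $j>\Lambda/4$, we have $g_j\ge\alpha/12>4^{-j}$ once $\lambda$ is large. ∎

**Lemma 8.** Let $F$ correspond to $T=1$ and

$$
\mu=\lambda\delta_1+\sum_{j\ge1}\nu_j\,\delta_{j-1/5}. \tag{15}
$$

As $\lambda\to\infty$, there is a real $c=(1+o(1))e^{\lambda+1}$ such that, uniformly for $|w|\le1$,

$$
F(w)+1/c=e^{\lambda(w-1)}\big[e^{w-1}+O(\alpha)\big]. \tag{16}
$$

*Proof.* Put

$$
H=\lambda(1-w)+\nu,\qquad \omega=we^{-H},\qquad Y=\tfrac15Ne^{-H/5}=e^{-\nu/5}[E(w)-E(0)].
$$

By Lemma 7, $Y$ has nonnegative Taylor coefficients. Hence $|Y|\le Y(1)\le\alpha$ on the closed disc. We first work on the annulus $\frac12\le|w|<1$.

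Consider a term of (2) at an integer time $t$, with $i$ excursions of length $1$ and $r$ excursions of lengths $j_1-\frac15,\dots,j_r-\frac15$. The time spent at home is $\theta=k+r/5\ge0$, where $k=t-i-j_1-\dots-j_r$ is an integer. The contribution to $U(w)$ is

$$
w^t\,e^{-(\lambda+\nu)\theta}\,\frac{(\lambda\theta)^i}{i!}\,\frac{\theta^r\nu_{j_1}\cdots\nu_{j_r}}{r!}.
$$

The moduli of these contributions sum to $U(|w|)<\infty$, so we may regroup them. Summing over $i,j_1,\dots,j_r$ gives

$$
U(w)=\sum_{k\in\mathbb Z}\omega^k\sum_{r\ge\max(0,-5k)}\frac{(r+5k)^r}{r!}\,Y^r. \tag{17}
$$

Let $\mathcal T(Y)=\sum_{r\ge1}r^{r-1}Y^r/r!$ be the tree function. We use the classical identity [15, Sec. 5.4]

$$
\sum_{r\ge0}\frac{(r+a)^r}{r!}Y^r=\frac{e^{a\mathcal T(Y)}}{1-\mathcal T(Y)},\qquad |Y|<1/e .
$$

With $A=\mathcal T(Y)=O(\alpha)$, the terms $k\ge0$ of (17) form a convergent geometric series. Its sum is $1/D$, where

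$$
D=(1-A)(1-\omega e^{5A})=O(1).
$$

To bound the other terms, put $\rho=|e^{\lambda(w-1)}|\in[e^{-2\lambda},1]$. Then $|E(w)|\le3\rho$ and $E(0)\le e^{-\lambda}\le\sqrt\rho$. Hence $|Y|\le4\sqrt\rho$, and so $|Y|^5\le256\,\alpha\rho^2$. Also $|\omega|\ge\rho/4$. Since $r^r/r!\le e^r$, the terms $k<0$ have total modulus at most

$$
2\sum_{j\ge1}\big(e^5|Y|^5/|\omega|\big)^j=O(\alpha\rho).
$$

Thus $U=1/D+O(\alpha\rho)$, and (14) yields

$$
F=1-D+O(\alpha\rho)=A+we^{\lambda(w-1)}+O(\alpha\rho). \tag{18}
$$

Now put $Y_0=-e^{-\nu/5}E(0)$ and $c=-1/\mathcal T(Y_0)$, so that $c=(1+o(1))e^{\lambda+1}$. Both $Y$ and $Y_0$ lie in the disc of radius $\alpha$, on which $\mathcal T'=1+O(\alpha)$. Therefore

$$
A+1/c=\mathcal T(Y)-\mathcal T(Y_0)=E(w)+O(\alpha\rho).
$$

Substituting this in (18) proves (16) on the annulus. Continuity and the maximum principle, applied to $e^{\lambda(1-w)}(F+1/c)-e^{w-1}$, extend it to the closed disc. ∎

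*Proof of Theorem 2.* Suppose that $b>1$ pins a network with period $T$. By Lemma 6, the function $Q=[1+(b-1)F]/b$ satisfies $0<|Q|\le1$ on the disc. So $-\ln Q$ is analytic, has nonnegative real part, and equals $\ln b$ at $0$. Carathéodory's inequality $|g'(0)|\le2\operatorname{Re}g(0)$, valid for every analytic $g$ with nonnegative real part on the disc, gives

$$
(b-1)\,p(T)\le2\ln b .
$$

By (3), $(b-1)/\ln b\le2e^\ell$. The left side increases with $b$ and equals $(e+o(1))e^{\ell}$ at $b=\xi_1^{-1}e^{1/\xi_1}$. This proves the upper bound.

For the lower bound, take $\lambda=\ell-6$. By Lemma 7, the measure (15) has first moment at most $\ell$. Since $|e^{w-1}|\ge e^{-2}$, Lemma 8 shows that $1+cF$ has no zero in the closed disc when $\ell$ is large.

Fix such an $\ell$ and approximate (15) by the networks of Lemma 1. By (14), each $f_k$ is a polynomial in $p(1),\dots,p(k)$, so the coefficients of their functions $F$ converge. These coefficients, and their limits, are nonnegative and sum to $1$. By Scheffé's lemma, the functions converge uniformly on the closed disc. Hence $1+cF$ is zero-free for some network in the sequence. By Lemma 6, this network is pinned with $T=1$ and

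$$
b=1+c=(1+o(1))\,e^{1/\xi_1-6}. \qquad ∎
$$

**Remark 5.** Bounding a gain through the values omitted by an analytic function follows the approach to gain margins of Tannenbaum [16]. Here it explains the two exponents. Equal spacing is limited by one small value of $p$, whereas arbitrary timing can exploit the product $p(s)p(t)$.

## V. Numerical examples

We apply Lemma 5 to the two networks simulated in [5]. The figures below follow from explicit inequalities and involve no simulation. On any network,

$$
Z_3(b,h)=1-3b\xi_1+b^2\xi_1\,[2p(h)+p(2h)]-b^3\xi_1\,p(h)^2 .
$$

Thus $Z_3(b^*,h)\ge1$, and Lemma 5 applies with $K=3$, whenever

$$
\frac{3}{2p(h)}\le b^*\le\frac{p(2h)}{p(h)^2}. \tag{19}
$$

### A. Example 1

The directed ring with $n$ nodes and unit weights has $\xi_1=1/n$ and $p(t)=e^{-t}\sum_{j\ge0}t^{jn}/(jn)!$. Take $h=(n!)^{1/n}$. Since $(jn)!/(n!)^j\ge\binom{2n}{n}^{j-1}$ for $j\ge1$,

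$$
p(h)=(2+\eta)e^{-h},\qquad 0<\eta\le\Big[\binom{2n}{n}-1\Big]^{-1},\qquad p(2h)\ge2^ne^{-2h}.
$$

So (19) holds for $\frac34e^h\le b^*\le2^n/(2+\eta)^2$.

For $n=100$ we have $h<38$ and $\eta<10^{-50}$. Every strength $b\in(0,\,3\times10^{29}]$ is therefore usable with at most three impulses per period. The range obtained in [5] for this ring is $(0,100)$.

### B. Example 2

The second network of [5] is a 10-node ring with 90 followers attached in trees. The chain started at node 1 never leaves the ring, so $p$ and $\xi_1$ are those of Example 1 with $n=10$. Here $h<4.53$ and $\eta<10^{-5}$, so (19) holds for $70\le b^*\le255$. Every $b\in(0,255]$ is usable, compared with the range $(0,10)$ in [5].

## VI. Conclusions

For small $\xi_1$, the left eigenvector entry of the pinned node limits the impulsive strength on every network and for every timing. The best such limit is asymptotic to $2\xi_1e^{2/\xi_1-4}$. With equally spaced impulses, it is $\exp\big(1/\xi_1+O(\ln(1/\xi_1))\big)$. We have not closed the gap of order $1/\xi_1$ between the two bounds of Theorem 2, nor determined how many agents are needed to approach either limit.
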